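# Expressiveness of Encoder-Decoder CNNs from One Block Product

Claude

*Autonomous unpublished manuscript*

## Abstract

Ye and Sung showed that an encoder-decoder convolutional neural network (CNN) with ReLUs expands its input in a frame that depends on the input, and they stated a formula for the number of such representations. We prove their expansion, with and without skipped connections, by an induction whose only step is one block matrix product. Their count is false as printed, and we give a counterexample at every depth. We prove a corrected count and show that it is essentially attained. We also give a direct proof of their theorem on the optimization landscape.

## 1. Introduction

Encoder-decoder CNNs such as U-Net [1] are standard tools for inverse problems. Ye and Sung [2] explained their expressive power in the language of signal processing: the encoder supplies analysis vectors, the decoder supplies synthesis vectors, and the ReLUs adapt both to the input. Their main result [2, Theorem 5] consists of explicit formulas for these vectors and a count of the available choices.

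The original argument has two stages. The encoder and decoder of a network without ReLUs are first unrolled [2, Appendix D]. The ReLU masks are then inserted into the resulting products, once for each architecture [2, Appendix F]. However, neither half of the network needs to be unrolled, because deleting the outermost pair of layers leaves a network of the same kind.

Our results are as follows.

- Both expansions in [2, Theorem 5] follow from one block product, with no auxiliary lemma and no assumption on the layer matrices.
- The two counts in that theorem cannot be proved as printed, since they fail even as upper bounds. We correct the exponents and prove a nearly matching lower bound. This is our only change to the statement.
- The other theorem of that paper [2, Theorem 9] follows without its Kronecker products and singular value estimates.

The proofs concerning expressiveness are in the appendices. Appendix A alone is the complete proof of the main theorem.

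## 2. Related Works

Writing a ReLU as an input-dependent diagonal matrix is standard. Balestriero and Baraniuk [3] use it to obtain product formulas for CNNs and residual networks. Kawaguchi et al. [4] and Gonon et al. [5] express networks on acyclic graphs as sums over paths. The expansion of [2] can be recovered by first proving such a formula and then grouping the paths by where they cross from encoder to decoder. The expansion is restated in [6, 7]. The nested structure of U-Nets is also well known; see Williams et al. [8]. Our proof uses the fact that the frames of [2] are nested in the same way.

Bounding the number of linear pieces by the number of activation patterns appears in Montúfar et al. [9]. Finer bounds on the patterns that inputs actually produce are given by Serra et al. [10] and, for U-Nets, by Xie et al. [11]. We know of no earlier correction of the count in [2].

For the optimization landscape, we adapt the linear independence argument of Gori and Tesi [12] and of Nguyen and Hein [13, Theorem 3.4 and Lemma 3.5]. None of the works above is needed to check our proofs.

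## 3. Encoder-Decoder CNNs

### 3.1 Definition

We keep the notation of [2]. Level $l\in\{0,\dots,\kappa\}$ has $q_l$ channels of length $m_l$. Put $d_l=m_lq_l$, $s_l=m_{l-1}q_l$ and $[\kappa]=\{1,\dots,\kappa\}$, and let $\sigma$ be the entrywise ReLU.

#### 3.1.1 Basic Architecture

The network maps $x=\xi^0$ to $y=\tilde\xi^0$ by

$$
\xi^l=\sigma(E^{l\top}\xi^{l-1}),\qquad \tilde\xi^\kappa=\xi^\kappa,\qquad \tilde\xi^{l-1}=\sigma(D^l\tilde\xi^l),\qquad l\in[\kappa].
$$

The matrices $E^l,D^l\in\mathbb R^{d_{l-1}\times d_l}$ have $(k,j)$ blocks $\Phi^l\circledast\psi^l_{j,k}$ and $\tilde\Phi^l\circledast\tilde\psi^l_{k,j}$, respectively. Here $\Phi^l,\tilde\Phi^l\in\mathbb R^{m_{l-1}\times m_l}$ describe pooling and unpooling, $\psi$ and $\tilde\psi$ are $r$-tap filters, and $\circledast$ is circular convolution of each column.

#### 3.1.2 E-D CNN with skipped connection

Define $S^l,\tilde S^l\in\mathbb R^{d_{l-1}\times s_l}$ like $E^l,D^l$, with $I_{m_{l-1}}$ in place of $\Phi^l,\tilde\Phi^l$. The decoder now also receives the skipped features $\chi^l$:

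$$
\chi^l=\sigma(S^{l\top}\xi^{l-1}),\qquad \tilde\xi^{l-1}=\sigma(D^l\tilde\xi^l+\tilde S^l\chi^l).
$$

### 3.2 Masks

For any vector $v$ we have $\sigma(v)=\Lambda v$, where the *mask* $\Lambda$ is diagonal, with $\Lambda_{ii}=1$ if $v_i>0$ and $\Lambda_{ii}=0$ otherwise. Each input $x$ therefore determines masks $\Lambda^l,\Lambda_S^l,\tilde\Lambda^l$, of sizes $d_l,s_l,d_{l-1}$, such that

$$
\xi^l=\Lambda^lE^{l\top}\xi^{l-1},\qquad
\chi^l=\Lambda_S^lS^{l\top}\xi^{l-1},\qquad
\tilde\xi^{l-1}=\tilde\Lambda^l(D^l\tilde\xi^l+\tilde S^l\chi^l). \tag{1}
$$

## 4. Theoretical Analysis of E-D CNNs

### 4.1 Expressiveness

Following [2], set $\Upsilon^0=\tilde\Upsilon^0=I_{d_0}$ and

$$
\Upsilon^l=\Upsilon^{l-1}E^l\Lambda^l,\qquad
\tilde\Upsilon^l=\tilde\Upsilon^{l-1}\tilde\Lambda^lD^l,\qquad
M^l=S^l\Lambda_S^l,\qquad
\tilde M^l=\tilde\Lambda^l\tilde S^l.
$$

The frames of the basic network are $\mathcal B=\Upsilon^\kappa$ and $\tilde{\mathcal B}=\tilde\Upsilon^\kappa$. With skipped connections they are

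$$
\begin{aligned}
\mathcal B^{skp}&=\begin{bmatrix}\Upsilon^\kappa&\Upsilon^{\kappa-1}M^\kappa&\cdots&\Upsilon^1M^2&M^1\end{bmatrix},\\
\tilde{\mathcal B}^{skp}&=\begin{bmatrix}\tilde\Upsilon^\kappa&\tilde\Upsilon^{\kappa-1}\tilde M^\kappa&\cdots&\tilde\Upsilon^1\tilde M^2&\tilde M^1\end{bmatrix}.
\end{aligned}\tag{2}
$$

For fixed weights, an *available representation* is a pair of frames obtained from some choice of masks. As in the proof in [2], every diagonal entry may be 0 or 1. A representation is *realized* if its masks come from an input.

**Theorem 1 (Expressiveness; [2, Theorem 5] with corrected counts).** *Let $E^l,D^l,S^l,\tilde S^l$ be arbitrary matrices of the above sizes.*

*1) The network without skipped connections satisfies, for every $x$,*

$$
y=\tilde{\mathcal B}(x)\mathcal B(x)^\top x=\sum_i\langle x,b_i(x)\rangle\,\tilde b_i(x),
$$

*where $b_i,\tilde b_i$ are the columns of the two frames. It has at most $2^N$ available representations, where*

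$$
N=\sum_{l=1}^\kappa(d_{l-1}+d_l).
$$

*2) The network with skipped connections satisfies, for every $x$,*

$$
y=\tilde{\mathcal B}^{skp}(x)\mathcal B^{skp}(x)^\top x=\sum_i\langle x,b_i^{skp}(x)\rangle\,\tilde b_i^{skp}(x).
$$

*It has at most $2^{N+\sum_{l=1}^\kappa s_l}$ available representations.*

In particular, the input space splits into at most this many sets, each with a single linear representation. Since the matrices are arbitrary, the theorem also covers two-dimensional convolutions, and biases absorbed through a constant coordinate.

The counts printed in [2] are instead

$$
2^{\sum_{l=1}^\kappa d_l-d_\kappa}
\qquad\text{and}\qquad
2^{\sum_{l=1}^\kappa d_l-d_\kappa}\times2^{\sum_{l=1}^\kappa s_l}. \tag{3}
$$

Neither depends on $m_\kappa$, although every unit of the innermost layer can create a new linear piece. This leads to a counterexample.

**Proposition 2.** *For every $\kappa\ge1$ and for both architectures, there is an encoder-decoder CNN whose number of distinct linear pieces on open sets exceeds the corresponding number in (3). This remains true if the output ReLU is removed.*

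Thus (3) fails whether one counts available representations, realized representations or linear maps. The likely cause is a missing factor of two: without the output ReLU, the number of mask entries is $N-d_0=2\sum_{l=1}^\kappa d_l-d_\kappa$.

The second number in (3) does bound the realized representations in one common case. Suppose that the output layer is linear and that pooling is subsampling, so the columns of $\Phi^l$ are standard basis vectors. Every column of $E^l$ is then a column of $S^l$, so $\Lambda_S^l(x)$ determines $\Lambda^l(x)$. The remaining masks have $\sum_{l=1}^{\kappa-1}d_l+\sum_{l=1}^\kappa s_l$ entries, which is the printed exponent.

For available representations, Theorem 1 leaves almost no room for improvement.

**Proposition 3.** *For any $\kappa\ge1$, any dimensions $m_l,q_l,r$ and either architecture, there are filters and pooling matrices for which the number of available representations is at least $\theta$ times the bound in Theorem 1, where*

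$$
\theta=\prod_{l=1}^\kappa(1-2^{-q_l})^{m_l}(1-2^{-d_{l-1}})
\;\ge\;1-\sum_{l=1}^\kappa\left(m_l2^{-q_l}+2^{-d_{l-1}}\right).
$$

For example, $\theta>1-10^{-12}$ when $\kappa\le10$, $d_0\ge64$, and each level $l\ge1$ has at least 64 channels of length at most $2^{20}$.

### 4.2 Optimization landscape

Consider the network with skipped connections and training pairs $(x^{(i)},y^{(i)})$, $i\in[T]$. Let $e_i$ be the output at $x^{(i)}$ minus $y^{(i)}$, and let $C=\frac12\sum_i\|e_i\|^2$.

As in [2, Appendix H], the gradient $\nabla_{\tilde S^l}C$ treats $\tilde S^l$ as a free matrix and takes each mask as the derivative of its ReLU. It is thus computed from (1) with the masks held fixed. This is the ordinary gradient whenever no decoder pre-activation vanishes on the training set.

**Theorem 4 ([2, Theorem 9]).** *Let $l\in[\kappa]$. Suppose that the skipped features $\chi^{l(1)},\dots,\chi^{l(T)}$ are linearly independent and that each $A_i=\tilde\Upsilon^{l-1}(x^{(i)})\tilde\Lambda^l(x^{(i)})$ has full row rank. Then $\nabla_{\tilde S^l}C=0$ if and only if $C=0$.*

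*Proof.* In (1), adding $H$ to $\tilde S^l$ leaves the encoder unchanged and adds $\tilde\Lambda^lH\chi^l$ to $\tilde\xi^{l-1}$. Each decoder layer $k<l$ multiplies this change by $\tilde\Lambda^kD^k$. The $i$-th output therefore changes by $A_iH\chi^{l(i)}$, and

$$
\nabla_{\tilde S^l}C=\sum_{i=1}^T(A_i^\top e_i)\,\chi^{l(i)\top}.
$$

Each row of this matrix is a linear combination of the independent vectors $\chi^{l(i)\top}$. Hence the matrix vanishes exactly when every $A_i^\top e_i$ does. Since $A_i^\top$ is injective, this happens exactly when every $e_i=0$. ∎

## 5. Discussion and Conclusion

The frame expansion of an encoder-decoder CNN needs only the identity $\sigma(v)=\Lambda v$ and the nesting of the layers. Convolution gives the frame vectors their interpretation but plays no part in the proof.

The corrected counts support the qualitative conclusions of [2]. By Proposition 3, the number of available representations can grow exponentially with depth, and in wide networks skipped connections multiply the maximum by essentially $2^{\sum_l s_l}$. The number of realized representations can be much smaller, and we do not determine it here; see [9–11] for bounds.

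## Appendix A. Proof of Theorem 1

We prove the expansion in part 2 by induction on $\kappa$, dropping the superscript $skp$. For $\kappa=0$, the network and both frames are the identity.

Let $\kappa\ge1$. Layers $2,\dots,\kappa$ form a network of depth $\kappa-1$ with input $\xi^1$ and output $\tilde\xi^1$. By induction, its frames $P,\tilde P$ at this input satisfy $\tilde PP^\top\xi^1=\tilde\xi^1$. Definition (2) reads

$$
\mathcal B=\begin{bmatrix}E^1\Lambda^1P&S^1\Lambda_S^1\end{bmatrix},\qquad
\tilde{\mathcal B}=\tilde\Lambda^1\begin{bmatrix}D^1\tilde P&\tilde S^1\end{bmatrix}.
$$

Hence, by (1),

$$
\tilde{\mathcal B}\mathcal B^\top x
=\tilde\Lambda^1\begin{bmatrix}D^1\tilde P&\tilde S^1\end{bmatrix}
\begin{bmatrix}P^\top\xi^1\\ \chi^1\end{bmatrix}
=\tilde\Lambda^1(D^1\tilde\xi^1+\tilde S^1\chi^1)=y.
$$

Setting every $\tilde S^l=0$ gives the expansion in part 1.

Finally, the frames are determined by the masks. Layer $l$ has $d_{l-1}+d_l$ binary mask entries, and $s_l$ more if it has a skipped connection. This gives both counts. ∎

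## Appendix B. Proof of Proposition 2

Use one channel at every level, and let every filter be the single tap $1$. Take $m_0=\dots=m_{\kappa-1}=2$ and $m_\kappa=n$. Then $S^l=\tilde S^l=I_2$, and the numbers in (3) are $4^{\kappa-1}$ and $4^{2\kappa-1}$.

For $l<\kappa$, put $\Phi^l=\tilde\Phi^l=I_2$. Let the $j$-th column of $\Phi^\kappa$ be $(1,-j)^\top$, and let every entry of $\tilde\Phi^\kappa$ be $1$. If $x_1,x_2>0$, then $\xi^{\kappa-1}=x$ and every $\chi^l=x$. All decoder pre-activations are nonnegative, so with or without the output ReLU,

$$
y=g(x)\begin{bmatrix}1\\1\end{bmatrix}+cx,\qquad g(x)=\sum_{j=1}^n\sigma(x_1-jx_2).
$$

Here $c=0$ without skipped connections and $c=\kappa$ with them.

For $k=0,\dots,n$, the map is linear on the open cone $kx_2<x_1<(k+1)x_2$, where $\partial y_2/\partial x_1=k$. This gives $n+1$ distinct linear pieces. Taking $n=16^\kappa$ exceeds both numbers in (3). ∎

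This example meets the design conditions $d_0\le\dots\le d_\kappa$ and $d_\kappa>2d_0$ recommended in [2]. The failure also occurs when pooling preserves the channel length. For $\kappa=1$ and $n=2$, the basic network has at least three pieces, against the printed value $1$. The skipped network is $y=g(x)(1,1)^\top+\sigma(x)$ on all of $\mathbb R^2$, and its four break lines cut out eight sectors. The off-diagonal Jacobian entries determine which terms of $g$ are active, and the diagonal entries then determine the signs of $x_1,x_2$. There are thus eight distinct pieces, against the printed value $4$.

## Appendix C. Proof of Proposition 3

Let each filter vanish outside its zeroth tap, so that it acts as a scalar $w^l_{j,k}$ or $\tilde w^l_{k,j}$. Choose these scalars and all entries of the $\Phi^l,\tilde\Phi^l$ to be positive and algebraically independent over $\mathbb Q$. Indexing units by channel and position, we have

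$$
E^l_{(k,p),(j,p')}=w^l_{j,k}\Phi^l_{p,p'},\qquad
D^l_{(k,p),(j,p')}=\tilde w^l_{k,j}\tilde\Phi^l_{p,p'},\qquad
S^l_{(k,p),(j,p')}=w^l_{j,k}\delta_{p,p'}.
$$

Consider the mask choices in which every $\tilde\Lambda^l$ is nonzero and every $\Lambda^l$ keeps at least one channel at each position. They form a fraction $\theta$ of all choices. It suffices to recover each such choice from its frames.

The sum of the entries of $\Upsilon^\kappa$ is

$$
\sum_{(u_0,\dots,u_\kappa)}\ \prod_{l=1}^\kappa E^l_{u_{l-1},u_l},
$$

where $u_0$ is arbitrary and $u_l$ ranges over the units kept by $\Lambda^l$. Different sequences give different monomials, since the $l$-th factor records both channels and both positions. By algebraic independence, the sum determines the set of sequences. This set is a nonempty Cartesian product, so it determines every $\Lambda^l$. The same argument recovers every $\tilde\Lambda^l$ from $\tilde\Upsilon^\kappa$, now with $u_{l-1}$ kept by $\tilde\Lambda^l$ and $u_\kappa$ arbitrary.

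It remains to recover $\Lambda_S^l$. The matrix $\Upsilon^{l-1}$ is nonnegative, and at each position $p$ it has a nonzero column $(k,p)$. Therefore $\Upsilon^{l-1}S^l$ has no zero column. The zero columns of the block $\Upsilon^{l-1}S^l\Lambda_S^l$ of $\mathcal B^{skp}$ then identify $\Lambda_S^l$. ∎
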